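\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf On the Universality of Stochastic Gradient Langevin Dynamics at Stationarity}
\author{Claude}
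\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) is designed to approximate a Gibbs distribution. For a bounded loss, $n$ examples and inverse temperature $\beta$, that distribution has privacy loss and generalization gap $O(\beta/n)$. For non-convex losses, the known ways of transferring such guarantees to long runs of SGLD lose a factor exponential in $\beta$ or in the dimension. We prove that this factor is necessary, as a consequence of a universality theorem. Given any algorithm that tests the signs of empirical averages and has at most $e^{c\beta}$ states, we construct a bounded, Lipschitz and smooth loss on which SGLD with unit weight decay runs that algorithm. The answer can be read from a single late iterate, or from one draw of the stationary distribution. The same loss works for every batch size and for every step size between $e^{-c\beta}$ and a constant. It follows that for all $n\le e^{c\beta}$, converged SGLD can reveal a training example exactly, its worst-case privacy loss is $\Theta(\beta)$, and its worst-case generalization gap is $\Theta(\min\{1,\sqrt{\beta/n}\})$.
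\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic gradient Langevin dynamics (SGLD) adds Gaussian noise to each step of stochastic gradient descent. It is used for Bayesian inference \citep{WT}, non-convex learning \citep{RRT} and private learning \citep{WFS}. All three uses rest on the same picture: with a small step size $\eta$, a long run of SGLD approximately samples the Gibbs distribution of the empirical risk at inverse temperature $\beta$. The Gibbs distribution depends very little on any one of the $n$ training examples. For losses in $[0,1]$ it is $(2\beta/n)$-differentially private \citep{MT}, and its generalization gap is therefore $O(\beta/n)$. Neither statement needs convexity or involves the dimension $d$.

\textbf{Our focus:} We ask whether these guarantees hold for SGLD itself. Bounds that add up the contributions of the individual steps grow with the number of iterations \citep{Mou,PJL}. For convex losses, better bounds are known: the privacy loss of the last iterate stops growing, and it vanishes as $n$ increases \citep{CYS,AT}. This leaves the following question.
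\begin{center}
\parbox{0.9\textwidth}{\textbf{Main Question:} \emph{On bounded, Lipschitz and smooth non-convex losses with weight decay, does SGLD inherit the stability of the Gibbs distribution, uniformly in time, once $n$ and $1/\eta$ are polynomially large in $\beta$ and $d$?}}
\end{center}
Exponentially slow mixing does not answer this question, because the Gibbs distribution is stable however long it takes to reach. The closest earlier results are as follows.
\begin{itemize}
\item \citet[Theorem 3.1]{FR} bound the uniform stability, and hence the generalization gap, of SGLD at all times. For fixed batch size and fixed regularity parameters their bound is $e^{O(\beta)}(1/n+\sqrt{\eta d})$. The exponential comes from a contraction rate. Contraction rates or log-Sobolev constants also enter the time-uniform bounds of \citet{LLQ}, \citet{Zhu} and \citet{FF}. \citet{Harel} avoid them for the Langevin diffusion, at the slower rate $\sqrt{\beta/n}$.

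\item \citet{AD}, \citet{CL} and \citet{BJRD} prove time-uniform privacy bounds without convexity. These do not show that the privacy loss becomes small at a polynomial sample size. On the negative side, \citet{Ann} constructs a non-convex loss for which the last iterate of clipped noisy SGD leaks as much as the whole trajectory. That loss is not subject to the regularity assumptions above. \citet{HF} show that SGLD can lose privacy at intermediate times even when the posterior is private.

\item Gradient methods on specially designed models can simulate general learning algorithms \citep{AS,AKMSS} and general computations \citep{CRW}. Our setting has a different obstacle. The loss has bounded range, and the noise is strong enough that the continuous-time dynamics converges to a distribution which is almost independent of each example. Whatever SGLD computes at stationarity beyond this must be computed by its discretization error.
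\end{itemize}

\subsection{Main Results}
\textbf{The answer to the Main Question is no, even at stationarity and even for exponentially small step sizes.} Below, $c>0$ is an absolute constant, $d\ge\beta$, the batch size is arbitrary, and the step size is anywhere between $e^{-c\beta}$ and a small constant.
\begin{enumerate}
\item \textbf{Theorem \ref{thm:main}, Subsection \ref{subsec:univ}:} Every program with at most $e^{c\beta}$ vertices that branches on the signs of empirical averages is run by SGLD on a suitable loss. The averages may be as small as $e^{-c\beta}$. This covers every deterministic algorithm that reads the sorted sample and uses a small multiple of $\beta$ bits of memory.
\item \textbf{Theorem \ref{thm:privacy}, Subsection \ref{subsec:priv}:} For every $n\le e^{c\beta}$, one iterate can reveal a training example of $\Omega(\beta)$ bits. The worst-case privacy loss is $\Theta(\beta)$, so it does not improve with $n$ in this range.
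\item \textbf{Theorem \ref{thm:gen}, Subsection \ref{subsec:gen}:} For every $n\le e^{c\beta}$, the worst-case generalization gap is $\Theta(\min\{1,\sqrt{\beta/n}\})$. The gap is measured in the training loss itself. In particular, the prefactor $e^{O(\beta)}$ of \citet{FR} cannot be replaced by $e^{o(\beta)}$.
\end{enumerate}

\paragraph{Significance of our results:} Under the usual regularity assumptions, the Gibbs distribution is not a valid worst-case model of converged SGLD. Our results replace it with two bounds of the same order. An iterate of SGLD carries at most $O(\beta)$ bits of information about the sample, and it can carry the output of any computation that fits in $\Omega(\beta)$ bits. Reducing the step size by a polynomial factor, or using full gradients, does not change this.

\section{Background and Notation}\label{sec:background}
\paragraph{Notation:} A sample is a tuple $S=(z_1,\dots,z_n)\in\cZ^n$. Two samples are \emph{neighbors} if they differ in one entry. For $q:\cZ\to\R$ we write $\bar q=\frac1n\sum_iq(z_i)$. We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. All functions are measurable.

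\subsection{Stochastic Gradient Langevin Dynamics}
We call a loss $\ell:\R^d\times\cZ\to[0,1]$ \emph{regular} if each $\ell(\cdot,z)$ is $1$-Lipschitz and has an $L_0$-Lipschitz gradient. Here $L_0$ is an absolute constant fixed by our construction. SGLD with unit weight decay, step size $\eta\le1$ and batch size $B\in\{1,\dots,n\}$ is the chain
\begin{equation}\label{eq:sgld}
X_{t+1}=X_t-\eta\Big(X_t+\frac1B\sum_{i\in I_t}\nabla\ell(X_t,z_i)\Big)+\sqrt{2\eta/\beta}\;\xi_t .
\end{equation}
The batches $I_t$ are independent uniform subsets of size $B$, and the $\xi_t$ are independent standard Gaussian vectors. The case $B=n$ is the Unadjusted Langevin Algorithm. The starting point $X_0$ is independent of everything else, and each of its coordinates has second moment at most $1$. Examples are $X_0=0$ and $X_0\sim N(0,I_d/\beta)$.

The chain has a positive continuous transition density, and $\|x\|^2$ is a Lyapunov function for it. It therefore converges in total variation to a unique stationary distribution \citep{MeynTweedie}. We write $X_\infty$ for a draw from this distribution. The Gibbs distribution has density proportional to $\exp(-\frac\beta2\|x\|^2-\frac\beta n\sum_i\ell(x,z_i))$.

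\subsection{Stability, Privacy and Generalization}
Let $X_T$ and $X_T'$ be the iterates on samples $S$ and $S'$. The \emph{uniform stability} of $X_T$ is the supremum of $|\E\ell(X_T,z)-\E\ell(X'_T,z)|$ over neighbors $S,S'$ and $z\in\cZ$. The iterate is \emph{$(\varepsilon,\delta)$-differentially private} if $\PP(X_T\in E)\le e^\varepsilon\PP(X_T'\in E)+\delta$ for all neighbors and all sets $E$. When $z,z_1,\dots,z_n$ are i.i.d., the \emph{generalization gap} is
\[
\gen(X_T)=\E\Big[\ell(X_T,z)-\frac1n\sum_{i=1}^n\ell(X_T,z_i)\Big].
\]

\section{Main Results}\label{sec:results}
\subsection{Universality}\label{subsec:univ}
We describe algorithms as branching programs over statistical queries \citep{Kearns}.

\begin{definition}[Query Program]
A \emph{query program} $\cA$ is a finite directed acyclic graph with a root. Each internal vertex $v$ has a query $q_v:\cZ\to[-1,1]$ and two successors $v^+,v^-$. Each leaf has an output, and $\cO$ is the set of these outputs. On a sample $S$, the program starts at the root and moves from $v$ to $v^+$ if $\bar q_v>0$ and to $v^-$ otherwise. The output of the leaf it reaches is $\cA(S)$. Its \emph{size} $|\cA|$ is its number of vertices. Its \emph{margin} on $S$ is the minimum of $|\bar q_v|$ over all internal vertices.
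\end{definition}

\begin{theorem}[Universality]\label{thm:main}
There are absolute constants $c_0,\eta_0,\beta_0,\lambda>0$ such that the following holds for $\beta\ge\beta_0$ and $d\ge\beta$. Let $\cA$ be a query program of size at most $e^{c_0\beta}$, and let $f:\cO\times\cZ\to[0,1]$ be any function. Then there are a regular loss $\ell$, a decoder $\dec:\R^d\to\cO$ and a function $\ell_0:\R^d\to\R$ with the following property.

Take any sample $S$ on which $\cA$ has margin at least $e^{-c_0\beta}$, any batch size, any $\eta\in[e^{-c_0\beta},\eta_0]$, and any $T$ with $e^\beta\le T\le\infty$. With probability at least $1-e^{-c_0\beta}$, we have:
\begin{enumerate}
\item The iterate encodes the output: $\dec(X_T)=\cA(S)$.
\item The loss of the iterate follows $f$: for all $z\in\cZ$,
\[
\big|\ell(X_T,z)-\ell_0(X_T)-\lambda f(\cA(S),z)\big|\le e^{-c_0\beta}.
\]
\end{enumerate}
\end{theorem}
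The loss and the decoder do not depend on the sample, the step size, the batch size or the time. The proof is in Section \ref{sec:mainproof}.

\begin{remark}[Algorithms with bounded memory]
Fix $n$. For $1\le j\le n$, the query $\one_E-(j-\frac12)/n$ tests whether at least $j$ examples lie in $E$, and its average has absolute value at least $1/(2n)$. If examples are $k$-bit strings, binary search with such queries finds the $j$-th smallest example. Now take a deterministic algorithm that reads the sorted sample, always halts, and has at most $2^s$ configurations, counting its output. After adding a clock, it is a query program of size $2^{O(s+k)}$. Theorem \ref{thm:main} applies whenever $s$, $k$ and $\log n$ are at most $c\beta$.
\end{remark}

\textbf{Proof ideas of Theorem \ref{thm:main}:} We rescale so that the temperature is one.

\textbf{Wells store the state.} High-dimensional space has room for many disjoint quadratic wells of radius $\Theta(\sqrt d)$. They can be glued into a drift with a dimension-free Lipschitz constant, and each holds Langevin dynamics for an exponentially long time. \citet{Cao} use such wells to trap Langevin dynamics under an accurate score estimate. We place exponentially many wells in a bounded region, make the drift an exact gradient, and join selected pairs of wells by identical channels. SGLD then performs an almost unbiased random walk on a graph of our choice.

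\textbf{The step size supplies a bias.} On the slope leading out of a well we add a ripple of frequency $\omega$ and height $\omega^{-2}$. Its Hessian is bounded, and its effect on the Gibbs distribution averages out. A discrete chain, however, meets the ripple at an essentially random phase in each step, so the ripple's gradient acts as extra noise. This raises the exit rate over that slope by a relative amount of order $\omega^{-2}$, up to polynomial factors (Lemma \ref{lem:heating}). We let the data decide which end of a channel gets the larger ripple. That fine-scale oscillations act as noise on gradient descent was shown by \citet{KT}. That heating one side of a barrier changes the flow across it is the ``blowtorch'' effect \citep{Landauer,Buttiker}.

\textbf{Long wires amplify the bias.} A walk with a tiny bias almost never crosses a long path in the wrong direction, as in the Brownian computers of \citet{Bennett}. We replace each transition of the program by an exponentially long path of wells. No energy is spent along the way, so the paths can form cycles. We use this to rerun the program forever while remembering its last answer. Finally, we shape the loss so that the chain soon finds a well from any starting point. The computation then corrects its own errors, which gives the result at all late times.

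\subsection{Privacy and reconstruction}\label{subsec:priv}
\begin{theorem}[Worst-Case Privacy]\label{thm:privacy}
There is an absolute constant $c>0$ such that the following holds for all large $\beta$ and $d\ge\beta$. Let $\cZ=\{0,\dots,2^k-1\}$ with $k=\lfloor c\beta\rfloor$. There are a regular loss and a decoder such that, for all $n\le e^{c\beta}$, all batch sizes, all $\eta\in[e^{-c\beta},\eta_0]$ and all $e^\beta\le T\le\infty$, we have:
\begin{enumerate}
\item Reconstruction: for every $S$, $\dec(X_T)=\max_iz_i$ with probability at least $1-e^{-c\beta}$.
\item Instability: the uniform stability of $X_T$ is at least $c$. If $X_T$ is $(\varepsilon,\frac12)$-differentially private, then $\varepsilon\ge c\beta$.
\end{enumerate}
Conversely, for every regular loss, all $n,B,T$, all $\eta\le1$ and all $\delta\in(0,1)$, the iterate $X_T$ is $(16\beta+\log\frac1\delta,\delta)$-differentially private.
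\end{theorem}
On the same loss with $n=\lfloor e^{c\beta}\rfloor$, the Gibbs distribution has exponentially small privacy loss. The converse statement is a bound of the type proved by \citet{BJRD}. We include its short proof only to have it in our normalization. The lower bound shows that its lack of dependence on $n$ is unavoidable.

\subsection{Generalization}\label{subsec:gen}
\begin{theorem}[Worst-Case Generalization]\label{thm:gen}
There is an absolute constant $c>0$ such that the following holds for all large $\beta$ and $d\ge\beta$. There are a regular loss and a data distribution such that, for all $n\le e^{c\beta}$, all batch sizes, all $\eta\in[e^{-c\beta},\eta_0]$ and all $e^\beta\le T\le\infty$,
\[
\gen(X_T)\ge c\min\big\{1,\sqrt{\beta/n}\big\}.
\]
Conversely, $|\gen(X_T)|\le2\sqrt{\beta/n}$ for every regular loss, every data distribution, all $n,B,T$ and all $\eta\le1$.
\end{theorem}

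\begin{corollary}[Exponential Prefactors Are Necessary]\label{cor:prefactor}
Fix $p>\frac12$ and $p'>0$, and take $d=\lceil\beta\rceil$ and $B=1$. Suppose that $\gen(X_\infty)\le H(\beta)(n^{-p}+\eta^{p'})$ for all regular losses, all data distributions, all $n\ge2$ and all $\eta\le\eta_0$. Then $H(\beta)\ge e^{\Omega(\beta)}$. The same holds with $B=n$.
\end{corollary}
We prove these three results in Section \ref{sec:consequences}.

\section{Conclusion}
We showed that the stationary distribution of SGLD on a regular loss can encode the output of any query program with $e^{c\beta}$ vertices. This determines its worst-case privacy loss and generalization gap up to constants for all $n\le e^{c\beta}$. Our losses are worst-case constructions. They have bounded curvature but no useful bound on higher derivatives, and the theorem concerns runs of exponential length. It therefore limits what time-uniform analyses can prove under the standard assumptions, and it makes no prediction about short runs on typical losses. It remains open which natural non-convex losses exclude the long chains of wells that we use.

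\section{Technical Preliminaries}\label{sec:prelim}
\paragraph{Additional Notation:} Let $C_0$ and $\kappa$ be large absolute constants. We use the lengths
\[
r=\sqrt{\beta/C_0},\qquad \rho=r/30,\qquad a=\rho/100,\qquad b=a/10,\qquad R=r-a/2 .
\]
Our loss depends on only $\lfloor a^2/\kappa\rfloor\le\beta$ coordinates, and the other coordinates of \eqref{eq:sgld} do not affect these. So in Sections \ref{sec:prelim} and \ref{sec:mainproof} we assume $d=\lfloor a^2/\kappa\rfloor$. We set
\[
\omega=e^{d/10^7},\qquad K=\lceil\omega^4\rceil,\qquad N=\lceil a^6/\eta\rceil .
\]
The symbol $\Lambda$ denotes a quantity of the form $C(a/\eta)^C$, which may change from line to line. A quantity is \emph{negligible}, written $\negl$, if it is at most $\Lambda e^{-ca^2}$ for a constant $c$ that does not depend on $\kappa$.

We choose the constants in the order $C_0,\kappa,\eta_0,c_0,\beta_0$, with $\eta_0\le10^{-5}$. The proof uses finitely many instances of $\Lambda$ and $\negl$. Taking $c_0$ small and $\beta_0$ large, we may assume that $e^{c_0\beta}$ and every $\Lambda$ are at most $\omega^{1/10}$. Taking $\kappa$ large, we may assume that every negligible quantity is at most $e^{-d}$.

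Let $Q$ be the kernel of the autoregressive chain $Z_{t+1}=(1-\eta)Z_t+\sqrt{2\eta}\,\xi_t$ on $\R$. It is reversible with respect to $\gamma=N(0,s^2)$, where $s^2=2/(2-\eta)$. We also write $\gamma$ for the density.

\paragraph{Three functions on the line:} The \emph{channel profile} $D$ is defined by $D(0)=0$, $D(y)=D(r-y)$ and
\[
D'(y)=\begin{cases}y&:y\le a\\ 2a-y&:a\le y\le2a\\ 0&:2a\le y\le r/2.\end{cases}
\]
It has quadratic wells at $0$ and $r$, with a plateau between them.

The \emph{step} $\zeta$ is smooth, vanishes on $(-\infty,r/10]$, and satisfies $\zeta(y)+\zeta(r-y)=1$, $0\le\zeta'\le2/r$ and $|\zeta''|\le C/r^2$.

The \emph{ripple} is $U(y)=\omega^{-2}\chi(y)\cos(\omega y)$, with envelope $\chi(y)=\chi_1(y/b)\exp(-b^2\chi_2(y/b)/100)$. Here $\chi_1,\chi_2$ are fixed smooth functions with values in $[0,1]$. The function $\chi_1$ is supported in $(1,4)$ and equals $1$ on $[1.5,3.5]$. The function $\chi_2$ vanishes on $[2,3]$, equals $1$ outside $[1.5,3.5]$, and has $|\chi_2'|\le4$. Thus $\chi$ is supported in $(b,4b)$, equals $1$ on $[2b,3b]$, and has first and second derivatives bounded by $\Lambda$. Moreover,
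\begin{equation}\label{eq:chi}
|(\chi^2)'|\le\tfrac b{10}\chi^2+\negl,\qquad |U'|\le2/\omega,\qquad|U''|\le2 .
\end{equation}

\subsection{Crossing one channel}
In the rest of this section we study the chain
\begin{equation}\label{eq:1d}
Y_{t+1}=Y_t-\eta\big(D'(Y_t)+A_tU'(Y_t)+\Gamma_t\zeta'(Y_t)\big)+\sqrt{2\eta}\,\xi_t,\qquad\tau=\min\{t\ge0:Y_t\ge R\},
\end{equation}
where $A_t\in[0,1]$ and $|\Gamma_t|\le\omega^{-3}$ are independent of the noise. The perturbation $A_tU'+\Gamma_t\zeta'$ has absolute value at most $3/\omega$, and it vanishes on $(-\infty,b]$.

Let $Z$ be the autoregressive chain with the same start and the same noise. Since $D'(y)\le y$, with equality for $y\le a$, induction gives
\begin{equation}\label{eq:compare}
Y_t\ge Z_t-1\ \text{ for all }t,\qquad Y_t\le Z_t+1\ \text{ if }Y_0,\dots,Y_{t-1}\le a .
\end{equation}
We also use the following fact about overshoots. A Gaussian with variance $2\eta$ and mean at most $x$, conditioned to exceed a level that is at most $x$, is stochastically dominated by $x+|N(0,2\eta)|$. From any point below $R$, the next point has mean at most $r-a/4$. So $Y_\tau$ is dominated by $r-a/4+|N(0,2\eta)|$ when $Y_0<R$.

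\begin{lemma}\label{lem:crude}
The following hold for every deterministic sequence $(A_t,\Gamma_t)$.
\begin{enumerate}
\item[(a)] From any start, $\E\,\#\{t\le\tau:Y_t\ge2a\}\le\Lambda$.
\item[(b)] Let $Y_0\sim\gamma$ and $x\ge b/2$. Then $\PP(Y_t\le-x)\le e^{-x^2/3}$. If also $x\le a$, then
\[
\PP(t\le\tau,\ Y_t\ge x)\le\Lambda e^{-x^2/3}\,\PP(\tau\ge t-N).
\]
\item[(c)] From $y\le-2$, the mean time to enter $(-2,\infty)$ is at most $y^2/(2\eta)$. From $y\ge-2$, we have $\E\tau\le e^{8a^2}$.
\item[(d)] From $b/2$, the chain enters $(-\infty,-2]$ before time $\tau$, except with negligible probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $F(y)=(y-2a)_+^2$. For $y\in[2a,R)$ we have $D'(y)\le0$ and $F(y+x)\ge F(y)+F'(y)x+x_+^2$. So the mean increment of $F$ from such a point is at least $\eta-C\eta r/\omega\ge\eta/2$. From $y<2a$ it is nonnegative. The overshoot bound gives $\E F(Y_{t\wedge\tau})\le Cr^2$ when $Y_0<R$. Optional stopping proves the claim.

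(b) The first bound follows from \eqref{eq:compare}. For the second, note that on $(0,R)$ the drift $-D'$ points away from $r/2$. So $(Y_t-r/2)^2$ has mean increment at least $\eta$ there. The mean exit time from $(0,R)$ is therefore at most $Cr^2/\eta$ from any start. By Markov's inequality applied in consecutive blocks, the chain stays in $(0,R)$ for $N$ steps with probability at most $e^{-a^2}$.

Let $t\ge N$, and condition on the history up to time $t-N$, with $\tau\ge t-N$. Suppose $t\le\tau$ and $Y_t\ge x$. Either the chain stayed in $(0,R)$ during $[t-N,t)$, or $Y_{t'}\le0$ for some $t'$ in this interval. In the second case let $t''\le t$ be the first later time with $Y_{t''}\ge x$. By \eqref{eq:compare}, the autoregressive chain started from $0$ at time $t'$ is at least $x-1$ at time $t''$. A union bound over $(t',t'')$ bounds the probability of this by $N^2e^{-x^2/3}$. For $t<N$, apply \eqref{eq:compare} from time $0$, where $Z$ is stationary.

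(c) From $y\le-2$, the mean increment of $Y_t^2$ is at most $-\eta y^2+2\eta\le-2\eta$. This gives the first claim. Now start from $y\ge-2$. After $\lceil1/\eta\rceil$ steps, $Z$ has mean at least $-2$ and variance at least $1-e^{-2}$. By \eqref{eq:compare}, $Y$ is then at least $3a$ with probability at least $e^{-6a^2}$. By Brownian scaling, with probability at least $c$, the noise summed over the next $\lceil a^2/\eta\rceil$ steps stays above $-a/2$ and ends above $r$. The drift per step on $[2a,R)$ is at least $-3\eta/\omega$, so the chain then reaches $R$. Hence $\PP(\tau\le N)\ge e^{-7a^2}$.

After a failed attempt of $N$ steps, the chain returns to $(-2,\infty)$ in mean time $\Lambda$, by \eqref{eq:compare} and the first claim. Repeating the attempt gives $\E\tau\le\Lambda e^{7a^2}\le e^{8a^2}$.

(d) The chain equals $Z$ until it exceeds $b$, and $Z$ exceeds $b$ within $N$ steps with negligible probability. From any point at most $b$, the chain $Z$ is below $-2$ after $\lceil a/\eta\rceil$ steps with probability at least $0.01$. The first $N$ steps contain at least $a^4$ such blocks.
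\end{proof}

From now on, the pairs $(A_t,\Gamma_t)$ are i.i.d.\ copies of a pair $(A,\Gamma)$. Let $g(y)$ be the mean of $\tau$ from $y$, and let $M=\int g\,\dd\gamma$. Summing Lemma \ref{lem:crude}(b) over $t$ gives, for $Y_0\sim\gamma$,
\begin{equation}\label{eq:occupation}
1\le\E\,\#\{t\le\tau:Y_t\ge a\}\le\Lambda e^{-a^2/3}(M+N+1).
\end{equation}
The update \eqref{eq:1d} is increasing in $Y_t$, so $g$ is nonincreasing. By parts (c) and (d), we have $g(y)\le g(-2)+y_-^2/(2\eta)$ for all $y$, and $g(y)\ge(1-\negl)g(-2)$ for $y\le b/2$. Together with \eqref{eq:occupation}, this gives $e^{a^2/4}\le M\le2e^{8a^2}$ and
\begin{equation}\label{eq:flat}
g(y)\le(1+\negl)M+\frac{y_-^2}{2\eta}\ \text{ for all }y,\qquad g(y)=(1\pm\negl)M\ \text{ for }|y|\le b/2 .
\end{equation}

\subsection{The effect of the ripple}
Write $m$ and $M_0$ for $g$ and $M$ in the unperturbed case $A=\Gamma=0$. The next lemma is our key estimate.

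\begin{lemma}\label{lem:heating}
There is a number $J\in[1/\Lambda,\Lambda]$, which does not depend on the law of $(A,\Gamma)$, such that
\[
\frac{M_0}{M}=1+J\,\E[A^2]\,\omega^{-2}+O(\Lambda\omega^{-3}).
\]
\end{lemma}
\begin{proof}
Let $h=m(-2)-m$. This function is nondecreasing, it satisfies $-y_-^2/(2\eta)\le h(y)\le e^{8a^2}$, and
\begin{equation}\label{eq:poisson}
Qh=h+1\quad\text{on }(-\infty,a].
\end{equation}
In particular $h$ is smooth on $(-\infty,a)$.

\textbf{Upper bounds on $h$:} Let $(Z,Z')$ be two consecutive states of the stationary autoregressive chain. For $x\le a$, \eqref{eq:poisson} gives $\E[h(Z')-h(Z);Z\le x]=\PP(Z\le x)$. The pair is exchangeable, so the part with $Z'\le x$ cancels. Thus
\begin{equation}\label{eq:flux}
\E\big[h(Z')-h(Z);\ Z\le x<Z'\big]=\PP(Z\le x).
\end{equation}
Let $x\in[-2,a]$. The event $x<Z'<x+\eta/a$ has probability at least $\gamma(x)/\Lambda$. Given this event, reversibility shows that $Z\le x-\sqrt\eta$ with probability at least $c$. So \eqref{eq:flux} implies $h(x)-h(x-\sqrt\eta)\le\Lambda/\gamma(x)$. Summing in steps of $\sqrt\eta$ gives $h\le\Lambda/\gamma$ on $[2,a]$.

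On this interval, $Q|h|=Qh+2Qh_-\le h+\Lambda$. We differentiate the Gaussian kernel in \eqref{eq:poisson} and split the integral at $|\xi|=a^2$. The part with $|\xi|>a^2$ is at most $\Lambda$, by the global bounds on $h$. We obtain
\begin{equation}\label{eq:derivs}
|h^{(j)}|\le\Lambda(Q|h|+1)\le\Lambda/\gamma\quad\text{on }[2,a),\qquad j=1,2,3.
\end{equation}

\textbf{Curvature of $h$:} Take $x=2.5b$ in \eqref{eq:flux}. The right side is at least $1/2$. The difference $Z'-Z$ has variance at most $3\eta$. By Cauchy--Schwarz, the event $|Z'-Z|>b/2$ contributes at most $Ce^{8a^2}e^{-b^2/(48\eta)}\le1/4$ to the left side. On the remaining event, both points lie in $[2b,3b]$. Hence
\[
\frac14\le\int_{2b}^{3b}h'(y)\,\PP(Z'>y)\,\dd y\le\int_{2b}^{3b}h'\gamma .
\]
We integrate by parts and use $h'\ge0$, \eqref{eq:chi} and \eqref{eq:derivs}. This gives
\begin{equation}\label{eq:I}
I:=\int\gamma\chi^2h''=\int\gamma h'\Big(\frac{y\chi^2}{s^2}-(\chi^2)'\Big)\ge\frac b8-\negl\ge1,\qquad I\le\Lambda .
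\end{equation}

\textbf{Comparing the two chains:} Let $\delta=-\eta U'/(1-\eta)$, so that $|\delta|\le1/\omega$. Define
\[
\varphi(y)=\E\big[h(y+A\delta(y))-h(y)\big].
\]
This function is supported in $(b,4b)$. From a point $y$ in this interval, a step of \eqref{eq:1d} is a step of $Q$ from $y+A\delta(y)$. Let $P$ be the kernel of \eqref{eq:1d}. By \eqref{eq:poisson}, on $(-\infty,R)$ we have
\[
Pm=m-1-\varphi+\psi,
\]
where $\psi$ is the contribution of $\Gamma$. The function $\psi$ is supported in $[r/10,9r/10]$. It comes from shifting a Gaussian of variance $2\eta$ by at most $\omega^{-3}$, so $|\psi|\le\Lambda\omega^{-3}M_0$ by \eqref{eq:flat}.

Start \eqref{eq:1d} from $\gamma$, and let $\mu=M^{-1}\sum_t\PP(Y_t\in\cdot\,,\,t<\tau)$ be its normalized occupation measure. The variables $m(Y_t)$ are bounded in $L^2$ by \eqref{eq:compare} and \eqref{eq:flat}. So optional stopping applies, and with Lemma \ref{lem:crude}(a) it gives
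\begin{equation}\label{eq:dynkin}
M_0=M\big(1+\mu(\varphi)\big)+O(\Lambda\omega^{-3}M_0).
\end{equation}

\textbf{Smoothing the occupation measure:} Let $\widetilde Q$ be the kernel $y\mapsto(1-\eta)(y+A\delta(y))+\sqrt{2\eta}\,\xi$. It agrees with $P$ on $(-\infty,a]$. By telescoping, $\|\mu P-\mu\|_1\le2/M$. By \eqref{eq:occupation}, both $1/M$ and $\mu((a,\infty))$ are at most $\Lambda e^{-a^2/3}$. Hence $\nu:=\mu\widetilde Q^N$ satisfies $\|\nu-\mu\|_1\le\Lambda e^{-a^2/3}$. By \eqref{eq:derivs}, $|\varphi|\le\Lambda/\gamma(4b+1)\le e^{a^2/10}$. Therefore
\begin{equation}\label{eq:munu}
|\mu(\varphi)-\nu(\varphi)|\le\negl .
\end{equation}
We claim that the density of $\nu$ satisfies
\begin{equation}\label{eq:nu}
\nu=\big(1+O(\Lambda/\omega)\big)\gamma,\qquad|\nu'|+|\nu''|\le\Lambda\gamma\qquad\text{on }[b,4b].
\end{equation}
Since $Qz^2\le(1-\eta)z^2+2\eta$, optional stopping gives $\E\sum_{t<\tau}Z_t^2\le2M+2/\eta$. With \eqref{eq:compare}, this shows that $\mu$ has second moment at most $\Lambda$. As $(1-\eta)^N\le e^{-a^6}$, the density of $\mu Q^N$ is uniformly within $\Lambda e^{-a^6}$ of $\gamma$.

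Next we compare $N$-step paths under $\widetilde Q$ and $Q$. Suppose that every increment $(y_{t+1}-(1-\eta)y_t)/\sqrt{2\eta}$ of a path has absolute value at most $a^2$. Then its likelihood ratio is $1+O(\Lambda/\omega)$. The remaining paths contribute at most $\Lambda e^{-a^4/4}$ to either endpoint density, at any point. Since $\gamma\ge e^{-a^2}$ on $[b,4b]$, this proves the first part of \eqref{eq:nu}. Differentiating the last Gaussian kernel and splitting in the same way gives $|\nu'|+|\nu''|\le\Lambda(\nu+e^{-a^4/4})$. This proves the second part.

\textbf{Averaging the ripple:} By Taylor's theorem, \eqref{eq:derivs} and \eqref{eq:nu},
\[
\nu(\varphi)=\E[A]\int\nu h'\delta+\frac{\E[A^2]}2\int\nu h''\delta^2+O(\Lambda\omega^{-3}).
\]
The first two derivatives of $\nu h'$ are bounded by $\Lambda$ on $[b,4b]$. Integrating by parts twice, we get
\[
\int\nu h'\delta=\frac{\eta\,\omega^{-2}}{1-\eta}\int(\nu h')'\chi\cos(\omega y)\,\dd y=O(\Lambda\omega^{-3}).
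\]
For the second integral we use
\[
\delta^2=\frac{\eta^2\omega^{-2}}{2(1-\eta)^2}\,\chi^2\big(1-\cos(2\omega y)\big)+O(\Lambda\omega^{-3}).
\]
Replacing $\nu$ by $\gamma$ costs $O(\Lambda\omega^{-3})$, by \eqref{eq:nu}. The cosine term is $O(\Lambda\omega^{-3})$ after one integration by parts, because $|(\gamma h''\chi^2)'|\le\Lambda$. We conclude that
\[
\nu(\varphi)=J\,\E[A^2]\,\omega^{-2}+O(\Lambda\omega^{-3}),\qquad J=\frac{\eta^2I}{4(1-\eta)^2}.
\]
The lemma now follows from \eqref{eq:I}, \eqref{eq:dynkin} and \eqref{eq:munu}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
\subsection{From a program to a graph}\label{subsec:graph}
\textbf{Rerunning the program:} A \emph{state} is a pair $(v,o)$, where $v$ is a vertex of $\cA$ and $o\in\cO$ is the \emph{label} of the state. Each state has a query and two transitions, marked $+$ and $-$. If $v$ is internal, the query is $q_v$ and the transitions lead to $(v^\pm,o)$. If $v$ is a leaf with output $o'$, the query is the constant $1$ and both transitions lead to $(\mathrm{root},o')$. Suppose we always take the transition given by the sign of the query's average. From any state, after at most $2|\cA|$ transitions we are at $(\mathrm{root},\cA(S))$, and the label never changes again.

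\textbf{Junctions and wires:} We make a \emph{junction} for each state, and two junctions $e_1,e_2$ for each transition $e$. The latter two carry the label of the target of $e$. We join junctions by directed \emph{wires}, each of which has a query.
\begin{itemize}
\item If $e$ is the $\pm$ transition of a state with query $q$, a wire with query $\pm q$ runs from that state to $e_1$. A wire with query $1$ runs from $e_1$ to $e_2$.
\item For each state, consider the junctions $e_2$ of all transitions into it. We join them in a directed path that ends at the state, using wires with query $1$.
\end{itemize}
We subdivide each wire into $K$ edges, and give its interior nodes the label of its tail. The resulting graph has maximum degree $3$, no cycle shorter than $K$, and at most $C|\cA|^2K\le\omega^5$ nodes.

For an edge from $i$ to $j$ along a wire with query $q$, set
\[
A_{ij}(z)=\frac{1+q(z)}2,\qquad A_{ji}(z)=\frac{1-q(z)}2 .
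\]
At a junction $i$ with label $o$, set $f_i(z)=f(o,z)$. Interpolate $f_i$ linearly along each wire. For adjacent nodes, $\Gamma_{ij}:=r^2(f_j-f_i)$ then satisfies $|\Gamma_{ij}|\le r^2/K\le\omega^{-3}$.

We call two distinct edges \emph{close} if they share a node or are joined by a third edge.

\begin{lemma}\label{lem:embed}
The nodes can be placed at points $x_i\in\R^d$ with $\|x_i\|\le3r$ so that the following hold. Every edge is a segment of length $r$. Close edges are orthogonal. Every edge is at distance at least $0.99r$ from each node not on it, and from each edge that shares no node with it.
\end{lemma}
\begin{proof}
We color the edges with $13$ colors. Inside each wire, mark stretches of $13$ consecutive edges and give each stretch all $13$ colors. Choose them so that the gaps between stretches, and at the ends of the wire, have between $3$ and $18$ edges. Each edge is close to at most $12$ others. So we can complete the coloring greedily, with close edges getting different colors. Every path of $100$ edges then contains all the colors.

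For each color $k$, delete the edges of that color. Each remaining component is a tree with at most one junction, so it meets at most three deleted edges. The two ends of a deleted edge lie in different components, because there are no short cycles. We assign to the components unit vectors in $\R^{\lfloor d/13\rfloor}$, with pairwise inner products at most $0.01$, and with orthogonal vectors for components joined by an edge. To do so, pick each vector uniformly from the unit sphere orthogonal to its at most three earlier neighbors. Each other constraint fails with probability at most $\exp(-(\lfloor d/13\rfloor-3)/20000)<\omega^{-5}$, so a valid choice exists.

Let $w_k(i)$ be the vector of the component of $i$ for color $k$. Put $x_i=\frac r{\sqrt2}(w_1(i),\dots,w_{13}(i))$, padded with zeros. Crossing an edge of color $k$ changes only block $k$, and replaces $w_k$ by an orthogonal vector. This proves the claims on norms, lengths and orthogonality.

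Take two edges with no common node. If their distance in the graph is at least $100$, let $k$ be any color used by neither. Otherwise, the shortest path between them contains a color $k$ used by neither. Indeed, if this path has at most two edges, its first edge is close to both. If it is longer, it contains three different colors. In all cases every path between the two edges contains color $k$, since there are no short cycles. So block $k$ is constant on each of the two segments, and the two values come from different components. These values are at distance at least $r\sqrt{0.99}$. The argument for a node and an edge is the same.
\end{proof}

\subsection{The loss}
For adjacent nodes $i\sim j$, let $u_{ij}(y)=\langle y-x_i,x_j-x_i\rangle/r$, so that $u_{ji}=r-u_{ij}$. The potential of the well at $i$ is
\[
V_i(y,z)=\frac12\|y-x_i\|^2+r^2f_i(z)+\sum_{j\sim i}\Big[D(u_{ij})-\frac{u_{ij}^2}2+A_{ij}(z)U(u_{ij})+\Gamma_{ij}(z)\zeta(u_{ij})\Big].
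\]
The \emph{tube} of an edge is the set of points at distance less than $2\rho$ from it. On the tube of $ij$, define
\[
W=(1-\zeta(u_{ij}))V_i+\zeta(u_{ij})V_j .
\]
This is symmetric in $i$ and $j$. By Lemma \ref{lem:embed}, two tubes meet only if their edges share a node. On the intersection of the tubes of $ij$ and $ik$, orthogonality gives $u_{ij},u_{ik}<2\rho<r/10$. Both definitions then give $V_i$, so $W$ is well defined.

Fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $[0,1]$ and $0$ on $[3,\infty)$. Set
\[
\Theta(y)=1-\prod_{\text{edges }e}\Big(1-\vartheta\big(\dist(y,e)^2/\rho^2\big)\Big),\qquad
V=\Theta W+2r^2(1-\Theta)+\Big(1-\vartheta\Big(\frac{\|y\|^2}{16r^2}\Big)\Big)\frac{\|y\|^2}2 .
\]
Within distance $\rho$ of an edge we have $V=W$. For $\|y\|\ge7r$ we have $V=2r^2+\|y\|^2/2$.

\textbf{Regularity:} At most three factors in the product differ from $1$ at any point. The squared distance to a segment has a $2$-Lipschitz gradient. So each cutoff above has gradient $O(1/r)$, with Lipschitz constant $O(1/r^2)$. On the tubes at $i$, the function $V_i$ is $O(r^2)$, and its gradient is $O(r)$ and $O(1)$-Lipschitz. By the product rule, $V-\|y\|^2/2$ is bounded by $Cr^2$, and its gradient is bounded by $Cr$ and is $C$-Lipschitz. These constants do not depend on $C_0$ or $\kappa$. Since $\beta=C_0r^2$, the loss
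\[
\ell(x,z)=\frac12+\frac1\beta V(\sqrt\beta\,x,z)-\frac{\|x\|^2}2
\]
is regular for large enough $C_0$ and $L_0$. We put $\lambda=1/C_0$. We let $\dec(x)$ be the label of the node nearest to $\sqrt\beta\,x$, with ties broken by a fixed order.

In the coordinates $Y_t=\sqrt\beta\,X_t$, SGLD becomes
\begin{equation}\label{eq:scaled}
Y_{t+1}=Y_t-\eta\nabla V(Y_t)+\sqrt{2\eta}\,\xi_t .
\end{equation}
Here $V$ is averaged over the current batch. Since $V$ is affine in the $A_{ij}$ and $f_i$, this only replaces these coefficients by their batch averages.

\begin{lemma}\label{lem:star}
If $x_i$ is a node nearest to $y$, then $\langle\nabla V(y),y-x_i\rangle\ge-1$ for every batch.
\end{lemma}
\begin{proof}
The gradient of the last term of $V$ is a nonnegative multiple of $y$, and it vanishes for $\|y\|\le4r$. Since $\|x_i\|\le3r$, its contribution is nonnegative. The rest of $V$ is constant outside the tubes. So suppose that $y$ lies in a tube.

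By Lemma \ref{lem:embed}, $x_i$ is an endpoint of every edge whose tube contains $y$. The distance to such an edge is a convex function that vanishes at $x_i$. It is therefore nondecreasing along rays from $x_i$, and $\langle\nabla\Theta,y-x_i\rangle\le0$. As $W\le2r^2$ on the tubes, it remains to show that $\langle\nabla W,y-x_i\rangle\ge-1$.

Let $y$ lie in the tube of $ij$, and let $t=u_{ij}\le r/2$. On this tube, the terms of $V_i$ and $V_j$ that involve $f$ both equal $r^2f_i+\Gamma_{ij}\zeta(t)$. These terms and the ripples contribute at most $Cr/\omega\le1$ in absolute value. The rest of $W$ is
\[
D(t)+(1-\zeta(t))E_i(y_\perp)+\zeta(t)E_j(y_\perp),\qquad E_i=\frac{\|y_\perp\|^2}2+\sum_{k\sim i,\,k\ne j}\Big[D(u_{ik})-\frac{u_{ik}^2}2\Big].
\]
Here $y_\perp$ is the part of $y-x_i$ orthogonal to the edge, and $E_j$ is defined in the same way. By Lemma \ref{lem:embed}, the $u_{ik}$ with $k\neq j$ and the $u_{jl}$ with $l\ne i$ are orthonormal coordinates of $y_\perp$. They have absolute value less than $2\rho$. In this range $uD'(u)\ge0$ and $0\le D(u)\le u^2/2$. With $w^2=\sum_{l\sim j,\,l\ne i}u_{jl}^2$, we obtain
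\[
\langle\nabla E_i,y_\perp\rangle\ge w^2,\qquad\langle\nabla E_j,y_\perp\rangle\ge0,\qquad E_j-E_i\ge-w^2/2 .
\]
Also $tD'(t)\ge0$, $\zeta(t)\le\frac12$ and $0\le t\zeta'(t)\le1$. So the derivative of the rest of $W$ in the direction $y-x_i$ is at least $w^2/2-w^2/2=0$.
\end{proof}

\subsection{Motion between wells}
The \emph{core} of node $i$ is $\cC_i=\{y:\|y-x_i\|\le\rho/2,\ u_{ij}(y)\le a/2\text{ for all }j\sim i\}$. Let $\gamma_i=N(x_i,s^2I_d)$. We show that the chain \eqref{eq:scaled} finds a core, relaxes to $\gamma_i$, and then moves to the core of a neighbor.

\begin{lemma}\label{lem:recover}
If $\E\|Y_0\|^2\le\Lambda$, the chain enters a core within $M_0$ steps, except with negligible probability.
\end{lemma}
\begin{proof}
Let $\Delta(y)$ be the distance from $y$ to the nearest node $x_i$. Outside the cores, $\Delta\ge a/2$. Put $v=y-\eta\nabla V(y)-x_i$. If $\|y\|\le7r$, Lemma \ref{lem:star} gives
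\[
\|v\|^2\le\Delta^2+2\eta+C\eta^2r^2\le\Delta^2+\eta d,
\]
where we take $\eta_0$ small in terms of $\kappa$. If $\|y\|>7r$, then $\nabla V(y)=y$ and $\|v\|\le\Delta$.

Let $F=e^{-\alpha\Delta^2}$ with $\alpha=16d/a^2$. From a point $y$ outside the cores, the mean of $F$ after one step is at least the average over batches of
\[
\E_\xi\, e^{-\alpha\|v+\sqrt{2\eta}\xi\|^2}=(1+4\alpha\eta)^{-d/2}e^{-\alpha\|v\|^2/(1+4\alpha\eta)}\ge F(y)\,e^{-3\alpha\eta d+2\alpha^2\eta\Delta^2}\ge(1+\eta)F(y).
\]
We have $F\le1$ everywhere. On the ball $\|y\|\le7r$ we have $F\ge e^{-Cd}$, with $C$ independent of $\kappa$. By optional stopping, the mean time spent in this ball before entering a core is at most $e^{Cd}/\eta$.

The mean increment of $\|Y_t\|^2$ is at most $-\eta$ outside the ball and at most $\Lambda$ inside it. So the total mean time to enter a core is at most $\Lambda e^{Cd}$. This is at most $e^{a^2/5}$ when $\kappa$ is large. Since $M_0\ge e^{a^2/4}$, Markov's inequality finishes the proof.
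\end{proof}

\begin{lemma}\label{lem:relax}
Start from any point of $\cC_i$. Except with negligible probability, the chain stays within distance $\rho$ of $x_i$ for $2N$ steps. The law of $Y_{2N}$ is within negligible total variation distance of $\gamma_i$.
\end{lemma}
\begin{proof}
Let $Z$ be the $d$-dimensional autoregressive chain started at $0$ with the same noise. Except with negligible probability, for all $t\le2N$, we have $\|Z_t\|\le\rho/4$, and the component of $Z_t$ along each edge at $i$ is at most $b/2$.

As long as $\|Y_t-x_i\|<\rho$ and all $u_{ij}\le a$, the drift is that of the quadratic well plus the ripples. So $Y_t-x_i$ differs from $(1-\eta)^t(Y_0-x_i)+Z_t$ by a vector of norm at most $1$. By induction, these conditions hold up to time $2N$. For $N\le t\le2N$ the same formula gives $u_{ij}<b$, so the ripples vanish. The last $N$ steps thus agree with the autoregressive chain centered at $x_i$. From any point within distance $\rho$ of $x_i$, that chain is within total variation distance $\Lambda e^{-a^6}$ of $\gamma_i$ after $N$ steps.
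\end{proof}

For $j\sim i$, let $g_{ij}$ and $M_{ij}$ be the mean crossing times of \eqref{eq:1d} when $(A,\Gamma)$ is the batch average of $(A_{ij},\Gamma_{ij})$. By Lemma \ref{lem:heating}, $M_{ij}=(1+O(1/\omega))M_0$.

\begin{lemma}\label{lem:hop}
Start from $\gamma_i$. There are a stopping time $\sigma$ and a neighbor $j_*$ of $i$, determined at time $\sigma$, with the following properties. Except with negligible probability, the chain stays within distance $\rho$ of the edges at $i$ up to time $\sigma$, and $Y_\sigma\in\cC_{j_*}$. Moreover,
\[
\PP(j_*=j)=\frac{1/M_{ij}}{\sum_{k\sim i}1/M_{ik}}\pm\negl,\qquad\E\sigma\le2M_0,\qquad\PP(\sigma\ge M_0/10)\ge\frac12 .
\]
\end{lemma}
\begin{proof}
Consider the \emph{free chain}, which uses $V_i$ in place of $V$ and has the same start, noise and batches. Its coordinates $u_{ij}$ follow \eqref{eq:1d} from $\gamma$. Its component $Z^\perp$ orthogonal to the edges at $i$, measured from $x_i$, is a stationary autoregressive chain. Given the batches, all of these are independent. Let $\tau_j$ be the first time that $u_{ij}\ge R$. Let $\sigma=\min_j\tau_j$, and let $j_*$ attain the minimum, with ties broken by a fixed order. Then $\E\sigma\le M_{ij}\le2M_0$.

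\textbf{The two chains agree:} The following hold for the free chain, except with negligible probability.
\begin{enumerate}
\item[(i)] For all $t\le\sigma$, we have $\|Z^\perp_t\|\le10a$ and $u_{ij}\ge-10a$ for all $j\sim i$.
\item[(ii)] If $t\le\sigma$ and $u_{ij}\ge2a$, then $|u_{ik}|<b/2$ for all $k\sim i$ with $k\ne j$, and $|u_{jl}|<b/2$ for all $l\sim j$ with $l\ne i$.
\item[(iii)] At time $\sigma$, we have $u_{ij_*}\le r$.
\end{enumerate}
For (i), Markov's inequality gives $\sigma\le e^{9a^2}$. At each fixed time the bounds fail with probability at most $Ce^{-30a^2}$, by Gaussian concentration and Lemma \ref{lem:crude}(b). A union bound proves (i). Item (iii) follows from the overshoot bound.

For (ii), condition on the batches. By independence and Lemma \ref{lem:crude}(a,b), the probability of a violation by the pair $(j,k)$ is at most
\[
\sum_t\PP\big(t\le\tau_j,\ u_{ij}(t)\ge2a\big)\,\PP\big(t\le\tau_k,\ |u_{ik}(t)|\ge b/2\big)\le\Lambda e^{-b^2/12}.
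\]
The edge $jl$ is close to every edge at $i$. So $u_{jl}$ is a coordinate of $Z^\perp$, and the same bound applies to it.

Assume (i)--(iii), and let $t<\sigma$. If all $u_{ij}<2a$, the free chain is within $30a<\rho$ of $x_i$, where $V=V_i$. Otherwise some $u_{ij}$ lies in $[2a,R)$, and the free chain is within $11a$ of the edge $ij$. By (ii), near this point all ripples vanish, and both $V_i$ and $V_j$ equal
\[
D(u_{ij})+\tfrac12\|y_\perp\|^2+r^2f_i+\Gamma_{ij}\zeta(u_{ij}).
\]
So again $\nabla V=\nabla V_i$. The two chains therefore agree up to time $\sigma$. At that time $u_{j_*i}\in[0,a/2]$, and (i) and (ii) show that $Y_\sigma\in\cC_{j_*}$.

\textbf{The exit probabilities:} The strong Markov property gives
\[
M_{ij}=\E\sigma+\E\,g_{ij}(u_{ij}(\sigma)).
\]
The last integrand is zero if $j_*=j$. If $j_*\ne j$ and (ii) holds, it is $(1\pm\negl)M_{ij}$ by \eqref{eq:flat}. The event that (ii) fails contributes at most $\negl\cdot M_{ij}+\E\,u_{ij}(\sigma)_-^2/(2\eta)$, again by \eqref{eq:flat}.

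To bound the last term, let $Z$ be the autoregressive chain coupled to $u_{ij}$ in \eqref{eq:compare}. A Gaussian integral gives $Qe^{z^2/8}\le e^{z^2/8}+3$. Hence $\E e^{Z_\sigma^2/8}\le C(1+\E\sigma)$, and Jensen's inequality gives $\E Z_\sigma^2\le Ca^2$. So the last term is at most $\Lambda\le\negl\cdot M_{ij}$. We conclude that $\PP(j_*=j)=\E\sigma/M_{ij}\pm\negl$. These probabilities sum to one, which gives the stated formula.

Finally, for every integer $t\ge0$, \eqref{eq:compare} and \eqref{eq:flat} give $M_{ij}\le t+(1+\negl)M_{ij}\,\PP(\tau_j>t)+\Lambda$. Hence $\PP(\tau_j<M_0/10)\le1/6$ for each of the at most three neighbors $j$.
\end{proof}

\subsection{Running the program}
Let $T_0=\lceil\omega^{14}M_0\rceil$, so that $T_0\le e^{9a^2}\le e^\beta$. Since $\|\nabla V(y)-y\|\le Cr$, we have $\sup_t\E\|Y_t\|^2\le\Lambda$. We prove the conclusion at time $T_0$ for every start with $\E\|Y_0\|^2\le\Lambda$. Applying this from time $T-T_0$ proves it for all finite $T\ge e^\beta$. Convergence in total variation then gives the case $T=\infty$.

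\textbf{Reduction to a walk:} By Lemmas \ref{lem:recover} and \ref{lem:relax}, the chain relaxes to some $\gamma_i$ within $M_0+2N$ steps. A \emph{stage} consists of the $\sigma$ steps of Lemma \ref{lem:hop} followed by the $2N$ steps of Lemma \ref{lem:relax}. Given the history up to time $\sigma$, with $Y_\sigma\in\cC_{j_*}$, the law at the end of the stage is negligibly close to $\gamma_{j_*}$.

By induction, we can couple the first $\lceil\omega^{15}\rceil$ stages with an ideal walk on the graph, whose next node and stage length have the law in Lemma \ref{lem:hop} given its past. The coupling fails with probability at most $C\omega^{15}e^{-d}$. When it succeeds, the chain is always within distance $\rho$ of an edge at the current node of the walk.

\textbf{The bias along a wire:} The walk moves to each neighbor with probability at least $1/4$. Consider an interior node of a wire with query $q$. Let $A$ be the batch average of $(1+q)/2$. The ripples on the forward and backward edges have amplitudes $A$ and $1-A$. For every batch size,
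\[
\E[A^2]-\E[(1-A)^2]=2\E[A]-1=\bar q .
\]
By Lemmas \ref{lem:heating} and \ref{lem:hop},
\[
\PP(\text{forward})-\PP(\text{backward})=\tfrac12J\bar q\,\omega^{-2}+O(\Lambda\omega^{-3}).
\]
Both $J$ and $|\bar q|$ are at least $\omega^{-1/10}$. So this difference has the sign of $\bar q$, and its absolute value is at least $\omega^{-3}$. We call this direction of the wire \emph{downstream}. Every junction has a wire that leaves it downstream.

\textbf{The walk moves downstream:} We use the standard gambler's ruin estimates. From an interior node, the walk reaches an end of the wire in at most $K\omega^3$ moves on average. After entering a wire in the downstream direction, it reaches the far end before returning with probability at least $\omega^{-3}$. In the upstream direction this probability is at most
\[
\Big(\frac{1-\omega^{-3}}{1+\omega^{-3}}\Big)^{K-1}\le e^{-\omega}.
\]
So from any node, the walk reaches a different junction in $O(\omega^{10})$ moves on average. Except with probability $C\omega^{15}e^{-\omega}$, it crosses no wire upstream in its first $\lceil\omega^{15}\rceil$ moves.

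Downstream crossings lead from any junction to a state within $O(|\cA|^2)$ wires. From a state they follow the transition given by the sign of its query, again within $O(|\cA|^2)$ wires. By Subsection \ref{subsec:graph}, the walk therefore reaches the state $(\mathrm{root},\cA(S))$ after $O(|\cA|^3)\le\omega^{1/2}$ crossings. By Markov's inequality, this takes at most $\omega^{12}$ moves, except with probability $O(\omega^{-3/2})$. From then on, every wire that touches a visited junction has label $\cA(S)$ at both ends.

\textbf{The position at time $T_0$:} Each stage has conditional mean length at most $3M_0$. So at least $\omega^{12}$ stages are complete at time $T_0$, except with probability $O(\omega^{-2})$. Each stage lasts at least $M_0/10$ steps with conditional probability at least $1/2$. By Azuma's inequality, fewer than $\omega^{15}$ stages are complete at time $T_0$, except with probability $e^{-\omega}$.

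Altogether, with probability at least $1-1/\omega$, the point $Y_{T_0}$ lies within distance $\rho$ of an edge of a wire whose two ends have label $\cA(S)$. The node nearest to $Y_{T_0}$ is an endpoint of this edge. This proves the first claim of Theorem \ref{thm:main}.

Both endpoints of this edge have $f_i(z)=f(\cA(S),z)$. Let $\ell_0$ be the loss obtained by setting all $A_{ij}$ and $f_i$ to zero. Since $|U|\le\omega^{-2}$, we get
\[
\ell(X_{T_0},z)=\ell_0(X_{T_0})+\frac{r^2}\beta f(\cA(S),z)+O(\omega^{-2})\qquad\text{for all }z .
\]
As $r^2/\beta=\lambda$, this proves the second claim. \qed

\section{Proofs for Subsections \ref{subsec:priv} and \ref{subsec:gen}}\label{sec:consequences}
Let $\theta=e^{-c_0\beta}$. We take $c$ small enough that $n\le e^{c\beta}\le1/(4\theta)$, and that a binary tree of depth $c\beta$ has at most $e^{c_0\beta}$ vertices.

\textbf{Lower bounds in Theorem \ref{thm:privacy}:} The query $\one_E-\theta$ has average $-\theta$ if no example lies in $E$. Otherwise its average is at least $1/n-\theta\ge\theta$. Binary search with such queries is a tree of depth $k$ that computes $\max_iz_i$ with margin at least $\theta$. Apply Theorem \ref{thm:main} with $f(o,z)=\one\{o=z\}$. This proves reconstruction.

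Now compare $S=(0,\dots,0)$ with $S'=(1,0,\dots,0)$. The event $\dec(X_T)=1$ has probability at most $\theta$ under $S$ and at least $1-\theta$ under $S'$. So $(\varepsilon,\frac12)$-differential privacy requires $1-\theta\le e^\varepsilon\theta+\frac12$, which gives $\varepsilon\ge c_0\beta-2$. Also, $\E[\ell(X_T,0)-\ell(X_T,1)]$ equals $\lambda+O(\theta)$ under $S$ and $-\lambda+O(\theta)$ under $S'$. So the uniform stability is at least $\lambda-O(\theta)$.

\textbf{Lower bound in Theorem \ref{thm:gen}:} We use the majority attack from adaptive data analysis; see \citet{BH}. Let $k$ be the largest odd integer that is at most $c_0\beta$. Let the data be uniform on $\{\pm1\}^k$. The query $\frac12z^{(j)}+\theta$ computes the majority $o_j$ of the $j$-th coordinate, with ties sent to $+1$. Its average has absolute value at least $\theta$. These queries form a tree with fewer than $2^{k+1}\le e^{c_0\beta}$ vertices and output $o\in\{\pm1\}^k$. Apply Theorem \ref{thm:main} with $f(o,z)=\one\{\langle o,z\rangle<0\}$. The term $\ell_0$ cancels in the gap, and a fresh example has $\E f(o,z)=\frac12$. Hence
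\[
\gen(X_T)=\lambda\Big(\PP\big(\langle o,z_1\rangle>0\big)-\frac12\Big)+O(\theta).
\]
The signs $o_jz_1^{(j)}$ are independent across $j$. By Khintchine's inequality, their common mean $u=\frac1n\E|\sum_iz_i^{(j)}|$ is at least $1/\sqrt{2n}$. As a function of $u$, the probability that their sum is positive has derivative
\[
\frac k2\binom{k-1}{(k-1)/2}\Big(\frac{1-u^2}4\Big)^{(k-1)/2}.
\]
This is nonnegative, and it is $\Omega(\sqrt k)$ for $u\le1/\sqrt k$. So the probability exceeds $\frac12$ by $\Omega(\min\{1,\sqrt{k/n}\})$. This dominates $\theta$ and proves the claim.

\textbf{Proof of Corollary \ref{cor:prefactor}:} Take $\eta=e^{-c\beta}$ and $n=\lfloor e^{c\beta\min\{1,p'/p\}}\rfloor$, so that $\eta^{p'}\le n^{-p}$. Theorem \ref{thm:gen} gives $c/\sqrt n\le2H(\beta)n^{-p}$. Hence $H(\beta)\ge\frac c2n^{p-1/2}=e^{\Omega(\beta)}$.

\textbf{Upper bounds in Theorems \ref{thm:privacy} and \ref{thm:gen}:} The argument is the usual one of removing a bounded shift over the last steps; compare \citet{AT} and \citet{BJRD}. Let $X$ and $X'$ be two runs of \eqref{eq:sgld} with the same start, batches and noise, but with arbitrary $1$-Lipschitz losses and arbitrary samples. By induction, $\|X_t-X_t'\|\le2$ for all $t$.

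Let $m=\lceil1/\eta\rceil$, suppose $T\ge m$, and put $t_0=T-m$. Condition on all batches and on the history up to time $t_0$. For $0\le j\le m$ define
\[
\widetilde X_{t_0+j}=X_{t_0+j}-\Big(1-\frac jm\Big)(1-\eta)^j\,(X_{t_0}-X'_{t_0}).
\]
This process starts at $X'_{t_0}$ and ends at $X_T$. It follows the update rule of $X'$, plus a predictable shift of norm at most $2\eta+2/m\le4\eta$ per step. Two Gaussians with covariance $(2\eta/\beta)I_d$, whose means differ by at most $4\eta$, have order-$2$ R\'enyi divergence at most $8\eta\beta$ and KL divergence at most $4\eta\beta$. Composition over $m\le2/\eta$ steps and data processing give
\[
D_2\big(\mathrm{law}(X_T)\,\|\,\mathrm{law}(X'_T)\big)\le16\beta,\qquad\mathrm{KL}\big(\mathrm{law}(X_T)\,\|\,\mathrm{law}(X'_T)\big)\le8\beta .
\]
For $T<m$, the same bounds follow by composition from time $0$. For $T=\infty$, they follow by lower semicontinuity.

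An order-$2$ R\'enyi bound of $16\beta$ implies $(16\beta+\log\frac1\delta,\delta)$-differential privacy \citep[Proposition 3]{Mironov}. For generalization, let $X'$ use the zero loss, so that its law does not depend on $S$. The mutual information then satisfies $I(S;X_T)\le8\beta$. For losses in $[0,1]$, \citet[Theorem 1]{XR} prove that $|\gen(X_T)|\le\sqrt{I(S;X_T)/(2n)}$. This is at most $2\sqrt{\beta/n}$. \qed

\end{document}
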